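\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}

\title{A Short Convergence Proof for Continuous-time\\
Stochastic Gradient Descent with Continuous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
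The stochastic gradient process minimizes an integral of target functions by
following the gradient flow of one integrand at a time, selected by a Markov
index process. Jin, Latz, Liu, and Sch\"onlieb proved that, for strongly
convex targets and a slowly decreasing learning rate, this process converges
to the minimizer. Their proof rests on an averaging theorem and an ergodic
theorem for constant learning rates.

In this work, we prove the convergence theorem directly, from one conditional
expectation and one linear differential inequality. We write the error as the
integral of its velocity and use that each past velocity is almost uncorrelated
with the present index. This gives a mean-square bound of optimal order, with
explicit constants, for every non-increasing learning rate. We also give short
proofs of the averaging theorem and the ergodic theorem.
\end{abstract}

\section{Introduction}
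Many learning problems ask for the minimizer of a loss that is averaged over a
continuum of data. Stochastic gradient descent, which goes back to
\citet{RM}, avoids computing this average by using one data point at a time.
If the data come from a simulation or a stream, successive points are
dependent. The current parameter is then correlated with the current data
point, and a convergence proof has to control this correlation. We show that
in continuous time this takes only a few lines. We first describe the setting
and the known proofs.

\subsection{Problem setting and state of the art}\label{sec:setting}
Let $S$ be a compact Polish space with a probability measure $\pi$. The task is
\[
 \min_{\theta\in\R^K}\Phi(\theta):=\int_S f(\theta,y)\,\pi(\dd y).
\]
Write $F:=\nabla_\theta f$, and let the \emph{index process} $(V_t)_{t\ge0}$ be
a Markov process on $S$ with invariant measure $\pi$. The \emph{stochastic
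gradient process} solves
\begin{equation}\label{eq:sgp}
 \dot\xi_t=-F(\xi_t,V_{\beta(t)}),\qquad \xi_0=\theta_0,\qquad
 \beta(t):=\int_0^t\mu(s)\,\dd s,
\end{equation}
where $1/\mu(t)$ plays the role of the learning rate. It was introduced by
\citet{Latz} for finite $S$ and by \citet{JLLS} in this generality.

\citet{JLLS} prove three theorems, under
Assumptions~\ref{as:index}--\ref{as:mu} below. The first two concern
$\mu\equiv1/\e$. The process converges weakly to the gradient flow of $\Phi$ as
$\e\to0$, and for strongly convex targets it is geometrically ergodic, jointly
with the index, with a stationary measure $\Pi^\e$. These results lead to the
third, which we call the \emph{main theorem}. To state it, let $\theta_*$ be the
minimizer of $\Phi$ and $\cW_d$ the Wasserstein distance with cost
$d(x,x'):=1\wedge\norm{x-x'}$. Call $\rho:(0,1)\to[0,1]$ \emph{admissible} if
$\rho(\e)\to0$ as $\e\to0$ and
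$\cW_d(\Pi^\e(\cdot,S),\delta_{\theta_*})\le\rho(\e)$ for small $\e$. Let
$D_t(\cdot|\theta_0,\nu)$ be the law of $\xi_t$ when $V_0\sim\nu$. The main
theorem says that, for a certain admissible $\rho$, for $\nu=\pi$ or
$\nu=\delta_a$ with $a\in S$, and for all large $t$,
\begin{equation}\label{eq:target}
 \cW_d\big(D_t(\cdot|\theta_0,\nu),\delta_{\theta_*}\big)
 \le C_{f,\theta_0,\mu}\,A(t),\qquad \lim_{t\to\infty}A(t)=0,
\end{equation}
where
\[
 A(t):=e^{-\kappa t/8}+\Delta(t)^{1/2}+\rho\Big(\frac1{\mu(t/2)}\Big),\qquad
 \Delta(t):=\frac{\mu(t)-\mu(t/2)}{\mu(t)},
\]
and $\kappa$ is the convexity parameter. The original proof uses tightness, a
martingale problem analyzed on time blocks of length about $\sqrt\e$,
Skorokhod's representation theorem, a weak Harris theorem, and a comparison of
decreasing and constant learning rates.

Later work on this model relies on a weak convergence theorem of
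\citet{Kushner} in the case with momentum \citep{JLLSc}, and on time blocks in
the Langevin case \citep{JLL}. \citet{BR} study pure jump index processes,
including increasing jump rates, through a kinetic equation. \citet{MS} expand
the stationary measure of Markov-modulated equations in $\e$.

For Markovian noise in general there are two standard quantitative methods. One
corrects the dynamics by the solution of a Poisson equation \citep{BMP}. In
this way \citet{KM} obtain maximal $L^p$ averaging bounds of order $1/2$ when
the fast variable is a dissipative diffusion of increasing speed, which may
depend on the slow variable. The other method freezes the parameter one mixing
time in the past and conditions on that time \citep{BT,SY}; see \citet{CM} for a
survey. It requires a choice of lag and separate estimates for the freezing
error and the initial window, and it loses a logarithmic factor.

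\subsection{This work}
Our argument is closest to the second method, from which we take the quadratic
Lyapunov function and the idea of conditioning on the past. However, we do not
freeze the parameter. If the error $x$ vanishes at time $r$, then for the noise
$h:=F(\theta_*,\cdot)$ we have the identity
\[
 \E\ip{x_t,h(V_{\beta(t)})}
 =\int_r^t\E\ip{\dot x_s,\E[h(V_{\beta(t)})\,|\,\cF_{\beta(s)}]}\dd s .
\]
The velocity is bounded and the conditional expectation decays exponentially,
so the right-hand side is $O(1/\mu(r))$. No other probabilistic estimate is
needed. Integrated conditional expectations also underlie Poisson correctors
and the perturbed test functions of \citet{Kushner}, but here there is no
corrector to construct or differentiate.

Our contributions are as follows.
\begin{itemize}
\item We prove, for every positive non-decreasing $\mu$ and all $t\ge0$, that
\[
 \big(\E\norm{\xi_t-\theta_*}^2\big)^{1/2}
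 \le Re^{-\kappa t/2}+c_0\,\mu(t/2)^{-1/2}
\]
with explicit $R$ and $c_0$ (Theorem~\ref{thm:main}). The proof uses only
Lemmas~\ref{lem:mix}, \ref{lem:key}, and~\ref{lem:stab}, and neither of the two
theorems on constant learning rates.
\item We deduce the main theorem with $\rho(\e)=1\wedge c_0\sqrt\e$ and without
the term $\Delta(t)^{1/2}$ (Corollary~\ref{cor:main}). We also check that
\eqref{eq:target} holds for every other admissible $\rho$.
\item We reprove the averaging theorem without compactness arguments and the
ergodic theorem without a Harris theorem
(Theorems~\ref{thm:avg} and~\ref{thm:erg}).
\end{itemize}

Section~\ref{sec:index} contains the two lemmas on the index process.
Sections~\ref{sec:const} and~\ref{sec:decr} treat constant and decreasing
learning rates, and Section~\ref{sec:concl} concludes. To read the convergence
proof alone, go from Lemma~\ref{lem:stab} straight to Section~\ref{sec:decr}.

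\section{The index process: coupling and decorrelation}\label{sec:index}
Let $(V_t)_{t\ge0}$ be a c\`adl\`ag Feller process on $S$ with a
right-continuous filtration $(\cF_t)_{t\ge0}$. We write $\Prb_\nu,\E_\nu$ when
$V_0\sim\nu$, and $\Prb_a,\E_a$ when $V_0=a$. Unless specified, $\nu$ is
arbitrary. The hypothesis of \citet{JLLS} is the following.

\begin{assumption}\label{as:index}
\begin{itemize}
\item[(i)] The only invariant probability measure of $V$ is $\pi$.
\item[(ii)] For each $a\in S$, some probability space
$(\tilde\Omega,\tilde\cF,\tilde\Prb)$ carries versions $V^a$ and $V^\pi$ of $V$
with laws $\Prb_a$ and $\Prb_\pi$.
\item[(iii)] There are $C,\delta>0$ such that the stopping times
$T^a:=\inf\{t\ge0:V^a_t=V^\pi_t\}$ satisfy
$\tilde\Prb(T^a\ge t)\le Ce^{-\delta t}$ for all $a\in S$ and $t\ge0$.
\end{itemize}
\end{assumption}

As in the proof of Lemma~1 of \citet{JLLS}, ``stopping time'' refers to a
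filtration in which both versions are strong Markov.
(Proposition~\ref{prop:ue} shows that the main theorem does not depend on this
convention.) By right-continuity, the two versions agree at $T^a$, so their
continuations have the same conditional law given the past. Hence the process
$\tilde V^a$ that equals $V^a$ before $T^a$ and $V^\pi$ from $T^a$ on has law
$\Prb_a$.

We call $h:S\to\R^K$ \emph{centered} if it is bounded and measurable with
$\int_S h\,\dd\pi=0$. The first lemma is the classical coupling inequality.

\begin{lemma}[Mixing]\label{lem:mix}
Under Assumption~\ref{as:index}, for centered $h$ and $0\le s\le t$,
\[
 \norm{\E_\nu[h(V_t)\,|\,\cF_s]}\le 2C\norm{h}_\infty e^{-\delta(t-s)}.
\]
\end{lemma}
\begin{proof}
For $a\in S$ we have
$\|\E_a h(V_{t-s})\|=\|\tilde\E[h(\tilde V^a_{t-s})-h(V^\pi_{t-s})]\|
\le2\norm{h}_\infty\tilde\Prb(T^a>t-s)$. Now use (iii) and the Markov property
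at time $s$.
\end{proof}

The second lemma says that a process of bounded speed is almost uncorrelated
with a fast index process.

\begin{lemma}[Decorrelation]\label{lem:key}
Let Assumption~\ref{as:index} hold, let $\beta$ be as in \eqref{eq:sgp}, and
suppose that $\mu\ge1/\e$ on $[r,t]$. Let $x_t=\int_r^t v_s\,\dd s$, where $v$ is
a measurable process in $\R^K$, $v_s$ is $\cF_{\beta(s)}$-measurable, and
$\norm{v_s}\le G$ for a constant $G$. Then, for centered $h$,
\[
 \big|\E_\nu\ip{x_t,h(V_{\beta(t)})}\big|\le\frac{2CG\norm{h}_\infty}{\delta}\,\e .
\]
\end{lemma}
\begin{proof}
Since $\beta(t)-\beta(s)\ge(t-s)/\e$, Fubini's theorem and Lemma~\ref{lem:mix}
give
\begin{align*}
 \big|\E_\nu\ip{x_t,h(V_{\beta(t)})}\big|
 &=\Big|\int_r^t\E_\nu\ip{v_s,\E_\nu[h(V_{\beta(t)})\,|\,\cF_{\beta(s)}]}\dd s\Big|\\
 &\le2CG\norm{h}_\infty\int_r^te^{-\delta(t-s)/\e}\,\dd s .
\end{align*}
The last integral is at most $\e/\delta$.
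\end{proof}

\section{Stochastic gradient processes with constant learning rate}\label{sec:const}
We turn to the gradient flow. The next assumption is that of \citet{JLLS},
except that we do not need second derivatives.

\begin{assumption}\label{as:lip}
Each $f(\theta,\cdot)$ is $\pi$-integrable. The gradient $F=\nabla_\theta f$
is continuous on $\R^K\times S$, and $F(\cdot,y)$ is $L$-Lipschitz for all
$y\in S$.
\end{assumption}

As $S$ is compact, $F$ is bounded for bounded $\theta$, and
$\nabla\Phi=\int_SF(\cdot,y)\,\pi(\dd y)$. For each path of $V$, Picard
iteration gives a unique global solution of \eqref{eq:sgp} from any initial
time and point. It is locally Lipschitz in time and, like the iterates, adapted
to $(\cF_{\beta(t)})_{t\ge0}$. Differential equations and inequalities are
understood to hold at almost every time.

\begin{defi}
For $\e>0$, the \emph{process with constant learning rate}
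$(\theta^\e_t)_{t\ge0}$ is the solution of \eqref{eq:sgp} with $\mu\equiv1/\e$:
\begin{equation}\label{eq:sgpc}
 \dot\theta^\e_t=-F(\theta^\e_t,V_{t/\e}),\qquad\theta^\e_0=\theta_0 .
\end{equation}
\end{defi}

The pair $(\theta^\e_t,V_{t/\e})_{t\ge0}$ is Markov, because $V$ is Markov and
solutions are unique. The longtime results require convexity.

\begin{assumption}[Strong convexity]\label{as:conv}
There is $\kappa>0$ with
$\ip{x-x',F(x,y)-F(x',y)}\ge\kappa\norm{x-x'}^2$ for all $x,x'\in\R^K$ and
$y\in S$.
\end{assumption}

Under this assumption $\Phi$ is strongly convex and has a unique minimizer
$\theta_*$. We set $B:=\sup_{y\in S}\norm{F(\theta_*,y)}$. The following
standard estimate is deterministic and applies to any learning rate.

\begin{lemma}[Stability]\label{lem:stab}
Let Assumptions~\ref{as:lip} and~\ref{as:conv} hold, and let $(y_s)$ be a
c\`adl\`ag path in $S$. Let $p,q$ be Lipschitz paths on $[r,t]$ with
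$\dot p_s=-F(p_s,y_s)$ and $\norm{\dot q_s+F(q_s,y_s)}\le b$. Then
\begin{equation}\label{eq:stab}
 \norm{p_t-q_t}\le e^{-\kappa(t-r)}\norm{p_r-q_r}+b/\kappa .
\end{equation}
In particular,
\begin{equation}\label{eq:ball}
 \norm{p_t-\theta_*}\le\norm{p_r-\theta_*}+B/\kappa .
\end{equation}
\end{lemma}
\begin{proof}
The function $w:=\norm{p-q}$ satisfies
$w\dot w=\ip{p-q,\dot p-\dot q}\le-\kappa w^2+bw$, and $\dot w=0$ almost
everywhere on $\{w=0\}$. Thus $\dot w\le-\kappa w+b$, which gives
\eqref{eq:stab}. For \eqref{eq:ball}, take $q\equiv\theta_*$ and $b=B$.
\end{proof}

\subsection{Approximation of the full gradient flow}
Let $\dot\zeta_t=-\nabla\Phi(\zeta_t)$ with $\zeta_0=\theta_0$. We evaluate the
noise along this deterministic path, as is classical in averaging
\citep[Chapter~7]{FW}, and apply Lemma~\ref{lem:key}. Convexity is not used.

\begin{theorem}\label{thm:avg}
Under Assumptions~\ref{as:index} and~\ref{as:lip}, for each $T>0$,
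\[
 \sup_{t\le T}\E_\nu\norm{\theta^\e_t-\zeta_t}^2=O(\e),\qquad
 \E_\nu\sup_{t\le T}\norm{\theta^\e_t-\zeta_t}^2=O(\sqrt\e).
\]
In particular, $\theta^\e$ converges weakly to $\zeta$ in
$\mathcal C([0,\infty);\R^K)$, with the topology of locally uniform convergence,
as $\e\to0$.
\end{theorem}
\begin{proof}
Since $F$ has linear growth, Gr\"onwall's inequality confines $\theta^\e$ and
$\zeta$ on $[0,T]$ to a ball that depends neither on $\e$ nor on the path of
$V$. Let $M$ bound $\norm F$ on this ball. The error $x:=\theta^\e-\zeta$ has
$x_0=0$ and $\norm{\dot x}\le2M$. For each $t$, the deterministic function
$h_t:=F(\zeta_t,\cdot)-\nabla\Phi(\zeta_t)$ is centered and bounded by $2M$, and
\[
 \frac{\dd}{\dd t}\norm{x_t}^2\le2L\norm{x_t}^2-2\ip{x_t,h_t(V_{t/\e})}.
\]
By Lemma~\ref{lem:key}, $u(t):=\E_\nu\norm{x_t}^2$ satisfies
$\dot u\le2Lu+16CM^2\e/\delta$ and $u(0)=0$. This proves the first estimate. The
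second follows from $\sup_{t\le T}\norm{x_t}^2\le4M\int_0^T\norm{x_s}\dd s$.
Hence $\theta^\e\to\zeta$ locally uniformly in probability, and therefore
weakly.
\end{proof}

\subsection{Longtime behavior and ergodicity}
Let $H^\e_t(\cdot|m,a)$ and $H^\e_t(\cdot|m,\pi)$ be the laws of
$(\theta^\e_t,V_{t/\e})$ under $\Prb_a$ and $\Prb_\pi$ when $\theta^\e_0=m$. Let
$\cW_{\tilde d}$ be the Wasserstein distance on $\R^K\times S$ whose cost
$\tilde d((x,y),(x',y'))$ is $d(x,x')$ if $y=y'$ and $1$ otherwise. We obtain
the stationary measure by starting in the remote past, the usual construction
for contracting random maps; see \citet{DF}.

\begin{theorem}\label{thm:erg}
Let Assumptions~\ref{as:index}--\ref{as:conv} hold. For every $\e>0$, the
process $(\theta^\e_t,V_{t/\e})_{t\ge0}$ has exactly one stationary measure
$\Pi^\e$. It is carried by $\{\norm{x-\theta_*}\le B/\kappa\}\times S$, and
\begin{equation}\label{eq:ergpi}
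 \cW_{\tilde d}^2\big(H^\e_t(\cdot|m,\pi),\Pi^\e\big)
 \le e^{-2\kappa t}\int\norm{x-m}^2\,\Pi^\e(\dd x,S).
\end{equation}
If $\e\le\delta/(2\kappa)$, then with $c_1:=2(1+C)^2(1+3B/\kappa)^2$ and for all
$a\in S$,
\begin{equation}\label{eq:erga}
 \cW_{\tilde d}^2\big(H^\e_t(\cdot|m,a),\Pi^\e\big)
 \le c_1e^{-2\kappa t}\int\big(1+\norm{x-m}^2\big)\,\Pi^\e(\dd x,S).
\end{equation}
\end{theorem}
\begin{proof}
(i) \textbf{Existence.} Extend the stationary index process to all times in
$\R$. Let $(\varphi_{r,t})_{t\ge r}$ solve the equation in \eqref{eq:sgpc} with
$\varphi_{r,r}=\theta_*$. By Lemma~\ref{lem:stab},
\[
 \norm{\varphi_{r',t}-\varphi_{r,t}}
 \le e^{-\kappa(t-r)}\norm{\varphi_{r',r}-\theta_*}
 \le e^{-\kappa(t-r)}B/\kappa\qquad(r'\le r\le t).
\]
So $\varphi_{r,\cdot}$ converges locally uniformly, as $r\to-\infty$, to a
solution $\varphi$ with $\norm{\varphi_t-\theta_*}\le B/\kappa$. For every $t$,
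the value $\varphi_t$ is the same measurable function of the past
$(V_{(t+s)/\e})_{s\le0}$. Thus $(\varphi_t,V_{t/\e})$ is a stationary version of
the Markov process.

(ii) \textbf{Stationary initial index.} Let $\Pi$ be any stationary measure. Its
second marginal is $\pi$ by Assumption~\ref{as:index}(i). Using $V^\pi_0$ and
independent extra randomness, choose $\bar\theta_0$ with
$(\bar\theta_0,V^\pi_0)\sim\Pi$. Let $\bar\theta$ be the solution from
$\bar\theta_0$ driven by $V^\pi$, so that $(\bar\theta_t,V^\pi_{t/\e})\sim\Pi$
for all $t$. By \eqref{eq:stab}, the solution from $m$ driven by $V^\pi$ lies
within $e^{-\kappa t}\|m-\bar\theta_0\|$ of $\bar\theta_t$. Hence $\Pi$ is the
weak limit of $H^\e_t(\cdot|m,\pi)$, which proves uniqueness. Jensen's
inequality gives \eqref{eq:ergpi}.

(iii) \textbf{Deterministic initial index.} Let $\theta$ be the solution from $m$
driven by $\tilde V^a$, and put $\tau:=\e T^a$. By \eqref{eq:ball} and step (i),
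$\|\theta_\tau-\bar\theta_\tau\|\le\ell:=\norm{m-\theta_*}+2B/\kappa$. Therefore
\[
 \tilde d\big((\theta_t,\tilde V^a_{t/\e}),(\bar\theta_t,V^\pi_{t/\e})\big)
 \le(1+\ell)e^{-\kappa(t-\tau)} .
\]
Indeed, for $t\ge\tau$ the indices agree and \eqref{eq:stab} applies, and for
$t<\tau$ the right-hand side exceeds $1$. Assumption~\ref{as:index}(iii) gives
$\tilde\E e^{\kappa\tau}\le\tilde\E e^{\delta T^a/2}\le1+C$. So the left-hand
side of \eqref{eq:erga} is at most $(1+C)^2(1+\ell)^2e^{-2\kappa t}$. Finally,
$1+\ell\le(1+3B/\kappa)(1+\norm{x-m})$ for $\Pi^\e(\cdot,S)$-almost every $x$.
Squaring and integrating yields \eqref{eq:erga}.
\end{proof}

\section{Stochastic gradient processes with decreasing learning rate}\label{sec:decr}
From now on, $\mu:[0,\infty)\to(0,\infty)$ is non-decreasing and
$(\xi_t)_{t\ge0}$ solves \eqref{eq:sgp}. \citet{JLLS} impose a further
condition. We use it only in statements that involve $A(t)$ or $\Delta(t)$.

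\begin{assumption}\label{as:mu}
The function $\mu$ is continuously differentiable, and $\mu(t)\to\infty$ and
$t\mu'(t)/\mu(t)\to0$ as $t\to\infty$.
\end{assumption}

It implies that
$\log(\mu(t)/\mu(t/2))=\int_{t/2}^t\frac{s\mu'(s)}{\mu(s)}\frac{\dd s}{s}\to0$.
Hence $\Delta(t)\to0$, and $A(t)\to0$ for every admissible $\rho$.

\subsection{Convergence to the minimizer}
Define the constants
\[
 R:=\norm{\theta_0-\theta_*}+\frac B\kappa,\qquad
 G:=B\Big(1+\frac L\kappa\Big),\qquad
 c_0:=\Big(\frac{2CGB}{\kappa\delta}\Big)^{1/2}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:index}--\ref{as:conv}, for every initial law $\nu$ and
all $0\le r\le t$,
\[
 \big(\E_\nu\norm{\xi_t-\theta_*}^2\big)^{1/2}
 \le Re^{-\kappa(t-r)}+\frac{c_0}{\sqrt{\mu(r)}} .
\]
In particular, $\xi_t\to\theta_*$ in mean square whenever $\mu(t)\to\infty$.
\end{theorem}
\begin{proof}
Restart the process in the minimizer at time $r$: let
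$\dot z_s=-F(z_s,V_{\beta(s)})$ for $s\ge r$, with $z_r=\theta_*$. By
Lemma~\ref{lem:stab},
\begin{equation}\label{eq:restart}
 \norm{\xi_t-z_t}\le e^{-\kappa(t-r)}\norm{\xi_r-\theta_*}\le Re^{-\kappa(t-r)} .
\end{equation}
Put $x:=z-\theta_*$. Then $x_r=0$, and $\norm{x_s}\le B/\kappa$ by
\eqref{eq:ball}, so $\norm{\dot x_s}\le B+L\norm{x_s}\le G$. The function
$h:=F(\theta_*,\cdot)$ is centered, since $\nabla\Phi(\theta_*)=0$, and
$\norm h_\infty=B$. Strong convexity gives
\begin{equation}\label{eq:energy}
 \frac{\dd}{\dd s}\norm{x_s}^2=-2\ip{x_s,F(z_s,V_{\beta(s)})}
 \le-2\kappa\norm{x_s}^2-2\ip{x_s,h(V_{\beta(s)})}.
\end{equation}
All terms are bounded, so we may take expectations. By Lemma~\ref{lem:key} on
$[r,s]$ with $\e=1/\mu(r)$, the Lipschitz function $u(s):=\E_\nu\norm{x_s}^2$
satisfies
\[
 \dot u\le-2\kappa u+\frac{4CGB}{\delta\mu(r)}
 =-2\kappa\Big(u-\frac{c_0^2}{\mu(r)}\Big),\qquad u(r)=0 .
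\]
Hence $u(t)\le c_0^2/\mu(r)$. Together with \eqref{eq:restart} and the triangle
inequality in $L^2$, this proves the bound. For the convergence, take $r=t/2$.
\end{proof}

The main theorem follows at once.

\begin{corollary}\label{cor:main}
Under Assumptions~\ref{as:index}--\ref{as:conv}, put
$\rho(\e):=1\wedge c_0\sqrt\e$. For every $\nu$ and all $t\ge0$,
\[
 \cW_d\big(D_t(\cdot|\theta_0,\nu),\delta_{\theta_*}\big)
 \le Re^{-\kappa t/2}+\rho\Big(\frac1{\mu(t/2)}\Big)\le(1\vee R)\,A(t).
\]
Moreover, $\rho$ is admissible. Thus \eqref{eq:target} holds under
Assumptions~\ref{as:index}--\ref{as:mu}.
\end{corollary}
\begin{proof}
The left-hand side equals $\E_\nu[1\wedge\norm{\xi_t-\theta_*}]$, so the bound
follows from Theorem~\ref{thm:main} with $r=t/2$. For admissibility, apply the
bound with $\mu\equiv1/\e$ and $\nu=\pi$, and let $t\to\infty$ using
\eqref{eq:ergpi}.
\end{proof}

The order of the bound in Theorem~\ref{thm:main} cannot be improved in general.

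\begin{example}
Let $V$ switch between $-1$ and $1$ at rate $1/2$, so that
$\E_\pi[V_sV_{s'}]=e^{-|s-s'|}$. Independent copies satisfy
Assumption~\ref{as:index}. Take $f(\theta,y)=\frac12(\theta-y)^2$ and
$\theta_0=\theta_*=0$. Then $\xi_t=\int_0^te^{-s}V_{\beta(t-s)}\,\dd s$. Since
$\beta$ is $\mu(t)$-Lipschitz on $[0,t]$,
\[
 \E_\pi\xi_t^2\ge\int_0^t\!\!\int_0^te^{-s-s'-\mu(t)|s-s'|}\,\dd s\,\dd s'
 =\frac{1-o(1)}{1+\mu(t)}\qquad(t\to\infty).
\]
If $\Delta(t)\to0$, this is of the same order as $1/\mu(t/2)$.
\end{example}

\subsection{Other forms of the statement}
We add two complements, which show that nothing is lost through our choice of
$\rho$ or our reading of Assumption~\ref{as:index}. The first gives
\eqref{eq:target} for every admissible $\rho$, including the non-explicit one of
\citet{JLLS}. The time change in its proof is taken from their Proposition~4.

\begin{prop}\label{prop:any}
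Let Assumptions~\ref{as:index}--\ref{as:mu} hold and let $\rho$ be admissible.
There is a constant $c$ such that, for $\nu=\pi$ or $\nu=\delta_a$ and all large
$t$,
\[
 \cW_d\big(D_t(\cdot|\theta_0,\nu),\delta_{\theta_*}\big)
 \le c\big(e^{-\kappa t/2}+\Delta(t)\big)+\rho\Big(\frac1{\mu(t/2)}\Big)
 \le(1\vee c)\,A(t).
\]
\end{prop}
\begin{proof}
Put $\e:=1/\mu(t/2)$. For large $t$ we have $\Delta(t)\le1/2$ and
$\e<1\wedge\delta/(2\kappa)$. The path $q_s:=\theta^\e_{\e\beta(s)}$ solves
$\dot q_s=-\e\mu(s)F(q_s,V_{\beta(s)})$, and $0\le\e\mu(s)-1\le2\Delta(t)$ on
$[t/2,t]$. By \eqref{eq:ball}, both $\xi$ and $q$ stay within $R$ of $\theta_*$.
So \eqref{eq:stab} on $[t/2,t]$ with $b=2(B+LR)\Delta(t)$ gives
\begin{equation}\label{eq:clock}
 \big\|\xi_t-\theta^\e_{\e\beta(t)}\big\|
 \le2Re^{-\kappa t/2}+2(B+LR)\Delta(t)/\kappa .
\end{equation}
Since $\e\beta(t)\ge t/2$, Theorem~\ref{thm:erg} places the law of
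$\theta^\e_{\e\beta(t)}$ within $(c_1(1+R^2))^{1/2}e^{-\kappa t/2}$ of
$\Pi^\e(\cdot,S)$ in $\cW_d$. That measure is within $\rho(\e)$ of
$\delta_{\theta_*}$. Adding the three bounds proves the claim.
\end{proof}

The second complement removes the coupling hypothesis altogether, at the price
of a non-explicit $\rho$. Here we replace Lemma~\ref{lem:key} by the classical
freezing argument.

\begin{prop}\label{prop:ue}
Under Assumption~\ref{as:index}(i) and Assumptions~\ref{as:lip}--\ref{as:mu},
there is an admissible $\rho$ such that \eqref{eq:target} holds for every $\nu$.
\end{prop}
\begin{proof}
Steps (i) and (ii) of Theorem~\ref{thm:erg} and the pathwise estimates
\eqref{eq:energy} and \eqref{eq:clock} do not use the coupling. With
$h=F(\theta_*,\cdot)$, put
$\omega(T):=\sup_{a\in S}\|\frac1T\int_0^T\E_ah(V_s)\,\dd s\|$. For any
$a_n\in S$ and $T_n\to\infty$, every weak limit point of the measures
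$\frac1{T_n}\int_0^{T_n}\Prb_{a_n}(V_s\in\cdot)\,\dd s$ is invariant by the
Feller property, and hence equals $\pi$. As $S$ is compact and $h$ is continuous
and centered, $\omega(T)\to0$ as $T\to\infty$.

Start \eqref{eq:sgpc} in $\theta_*$, and let $x:=\theta^\e-\theta_*$,
$u(t):=\E_\nu\norm{x_t}^2$, and $\tau:=\sqrt\e$. As before,
$\norm x\le B/\kappa$ and $\norm{\dot x}\le G$. Integrate \eqref{eq:energy}, with
$\beta(s)=s/\e$, over $[t,t+\tau]$. Replacing $x_s$ by $x_t$ on the right costs at
most $6BG\tau^2$. Conditioning on $\cF_{t/\e}$ then gives
\[
 u(t+\tau)\le(1-2\kappa\tau)u(t)+6BG\tau^2+2(B/\kappa)\,\tau\,\omega(1/\tau).
\]
Also $u\le G^2\tau^2$ on $[0,\tau]$. If $2\kappa\tau\le1$, iteration yields
$u\le G^2\tau^2+3BG\tau/\kappa+B\omega(1/\tau)/\kappa^2$ at all times. Thus
$\rho(\e):=1\wedge\sup_{\nu,t}u(t)^{1/2}\to0$ as $\e\to0$. For a general initial
point $\theta_0$, \eqref{eq:stab} gives
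$\E_\nu[1\wedge\norm{\theta^\e_s-\theta_*}]\le Re^{-\kappa s}+\rho(\e)$. Taking
$\nu=\pi$ and $s\to\infty$ shows that $\rho$ is admissible. Taking
$\e=1/\mu(t/2)$ and $s=\e\beta(t)\ge t/2$, and adding \eqref{eq:clock}, proves
\eqref{eq:target}.
\end{proof}

\section{Conclusions and outlook}\label{sec:concl}
The convergence of the stochastic gradient process follows from two facts:
solutions driven by the same data contract, and a path of bounded speed is
almost uncorrelated with a fast index process. Combining them gives the theorem
of \citet{JLLS} with an explicit mean-square rate and without a growth
restriction on $\mu$.

The argument uses a deterministic bound on the velocity, mixing that is uniform
in the initial index, and an index process that does not depend on the
parameter. We do not know whether an equally short proof exists for
non-compact index spaces or for parameter-dependent sampling, two directions
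proposed by \citet{JLLS}.

\end{document}
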